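# The Limits of Bias Reduction by Combining Finitely Many Local Linear Fits

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bias of the local linear estimator can be reduced by computing it at several bandwidths and combining the results. We ask how far this can go when the design density is known only to be bounded above and away from zero. We consider an interior point, Gaussian errors, kernels proportional to $(1-u^2)_+^\nu$ with integer $\nu\ge1$, and a fixed number of nonrandom bandwidths. The fitted values may be combined by any measurable rule. If all gaps between bandwidths are of larger order than $1/n$, no rule improves on the rate $n^{-2/5}$, however smooth the regression function is. If the bandwidths may be chosen freely, the minimax rate for Hölder smoothness $\alpha$ is attainable exactly when $\alpha\le\max(3,2\nu)$. Above this order, every bandwidth series loses a power of $n$. In particular, the local cubic rate $n^{-4/9}$ at $\alpha=4$ is unattainable with the Epanechnikov kernel and attainable with the biweight kernel. The attaining rule uses gaps of order $1/n$ and the exact fitted values.

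**Key words and phrases:** Bandwidth series; Design adaptivity; Minimax lower bound; Richardson extrapolation.

## 1. Introduction

Smoothing bias limits both the accuracy of a nonparametric regression estimate and the inference that can be based on it. Local linear fitting has a bias of order $h^2$ at bandwidth $h$, and this order requires no derivative of the design density (Fan, 1992). Local cubic fitting lowers the bias to order $h^4$ and is equally insensitive to roughness of the design. However, it fits more parameters and is less stable where data are scarce. Many authors have therefore sought the accuracy of the cubic fit from linear fits alone.

One group of methods combines fits centred at nearby points, smooths twice, or adjusts the data before smoothing (Choi and Hall, 1998; Choi, Hall and Rousson, 2000; He and Huang, 2009). A second group keeps the point fixed and varies the bandwidth. It goes back to the generalized jackknife (Schucany and Sommers, 1977; Jones and Foster, 1993). It includes the empirical bias estimate of Ruppert (1997) and the regressions on the bandwidth of Lin and Li (2008) and Wu, Liu and Zhou (2013). Okuno and Shimodaira (2020) developed a nearest neighbour version and obtained optimal rates assuming a smooth design density. Chang and Braun (2026) adapted the idea to derivatives.

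The closest work is Cheng, Huang, Liu and Peng (2018). They regress local linear estimates at bandwidths $h_1,\dots,h_B$ on $h_j^2$ and show, under regularity conditions, that the intercept has bias of order $h^4$. They leave open which bandwidth series is best. One may also ask whether a better rule than least squares exists. The results above analyse particular rules, and we know of no lower bound covering all series and all rules.

We give such bounds for the kernels $(1-u^2)_+^\nu$, for fixed $B$ and nonrandom bandwidths, uniformly over design densities that are bounded above and below. For series of the usual kind, no rule has a better rate than a single local linear fit. This conclusion is false for general series. When the gaps are as small as the spacing of the design points, the fitted values record how single observations enter the window, and design moments can be recovered from them exactly. Even this information gives the minimax rate only up to a saturation order, which we show to be $\max(3,2\nu)$.

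The general tools are standard. We use the two-point method (Tsybakov, 2009), Prohorov's central limit theorem in total variation, and the optimal recovery device of choosing any model consistent with the observations (Donoho, 1994). Moment matching is also common in lower bounds; see Aronow and Lopatto (2026) for a recent use under rough designs.

Section 2 sets up the problem and states the three theorems. Section 3 treats smoother designs and confidence bands, and Section 4 lists what remains open. Complete proofs follow in the Supplementary Materials.

## 2. Bias Reduction and Its Limits

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from

$$Y=m(X)+e,\tag{2.1}$$

where $e\sim N(0,1)$ is independent of $X$. The target is $m(0)$. Fix $0<f_-<1/2<f_+<\infty$. The density $f$ of $X$ belongs to the class $\mathcal F$ of densities on $[-1,1]$ with $f_-\le f\le f_+$. For $\alpha>0$ and a fixed $L>0$, the function $m$ belongs to the Hölder ball $\mathcal M_\alpha$. This means that, with $k=\lceil\alpha\rceil-1$, the derivatives of orders $0,\dots,k$ are bounded by $L$ and $|m^{(k)}(x)-m^{(k)}(y)|\le L|x-y|^{\alpha-k}$. With the full data, the minimax rate is $n^{-\alpha/(2\alpha+1)}$, and local polynomial fitting attains it (Stone, 1980).

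The kernel is the probability density

$$K(u)\propto(1-u^2)_+^\nu,\qquad \nu\in\{1,2,\dots\},$$

and $\mu_l=\int u^lK(u)\,du$. The local linear estimator at bandwidth $h$ is

$$\widehat m_h(0)=\frac{S_{n,2}T_{n,0}-S_{n,1}T_{n,1}}{S_{n,0}S_{n,2}-S_{n,1}^2},$$

where $S_{n,l}=\sum_iK(X_i/h)X_i^l$ and $T_{n,l}=\sum_iK(X_i/h)X_i^lY_i$. We set it to zero if the denominator vanishes.

A *bandwidth series* is a nonrandom vector $\mathbf h$ with $0=h_0<h_1<\dots<h_B\le1$. It may depend on $n$, but $B$ is fixed. Put $V=(\widehat m_{h_1}(0),\dots,\widehat m_{h_B}(0))$. A *rule* is a Borel function $\Phi:\mathbb R^B\to\mathbb R$, which may depend on $n$, $\mathbf h$ and the constants of the model.

Fix $\gamma\in(0,1/2)$. We measure error in probability, so that no lower bound is caused by rare singular designs:

$$R_n(\mathbf h)=\inf\Big\{r:\ \sup_{m\in\mathcal M_\alpha,\,f\in\mathcal F}\mathrm P\big(|\Phi(V)-m(0)|>r\big)\le\gamma\ \text{ for some rule }\Phi\Big\}.$$

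Let $R_n(B)$ be the infimum of $R_n(\mathbf h)$ over all series of length $B$.

**Theorem 1.** *Let $B$ be fixed and suppose that*

$$n\min_{1\le j\le B}(h_j-h_{j-1})\to\infty.\tag{2.2}$$

*Then $\liminf_n n^{2/5}R_n(\mathbf h)>0$ for every $\alpha$.*

Condition (2.2) holds for $h_j=C_jh$ with distinct constants $C_j$ and $nh\to\infty$. It still holds if a bandwidth $h'=o(h)$ with $nh'\to\infty$ is added. Thus, with nonrandom bandwidths, Theorem 1 covers all four estimators in Section 2 of Cheng et al. (2018). The next result shows that (2.2) cannot be replaced by a lower bound of order $1/n$ on the gaps. Write

$$\alpha_\nu=\max(3,2\nu).$$

**Theorem 2.** *Let $\alpha\le\alpha_\nu$. There are constants $B,c,C$, depending on $\gamma$ and the model but not on $n$, and series of length $B$ with all gaps at least $c/n$, such that*

$$R_n(\mathbf h)\le Cn^{-\alpha/(2\alpha+1)}\quad\text{for all large }n.$$

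No series goes further.

**Theorem 3.** *Let $\alpha>\alpha_\nu$. For every $B$ there is $\zeta_B>0$ such that*

$$R_n(B)\ge n^{-\alpha/(2\alpha+1)+\zeta_B}\quad\text{for all large }n.$$

The largest $\alpha$ at which the minimax rate is attainable with fixed $B$ is therefore as follows.

| Kernel | Series satisfying (2.2) | Best series |
|---|---|---|
| Epanechnikov, $\nu=1$ | 2 | 3 |
| Biweight, $\nu=2$ | 2 | 4 |
| Triweight, $\nu=3$ | 2 | 6 |

**Remark 1.** The value $\alpha_\nu$ arises as follows. A fit at bandwidth $r$ depends on the data only through

$$M_k(r)=\sum_{|X_i|<r}X_i^k\quad(k\le2\nu+2),\qquad T_k(r)=\sum_{|X_i|<r}X_i^kY_i\quad(k\le2\nu+1).\tag{2.3}$$

It is unchanged if $T_k$ is replaced by $T_k-bM_{k+1}$, that is, if a line through the origin is subtracted from the responses. The slope $b$ may differ from one bandwidth to the next. On a suitably skewed design, $T_0,T_1,T_2$ then fail to separate a constant from a multiple of $x^3$. The higher $T_k$ could separate them, but if $m$ contains the term $x^{2\nu}$, their means involve design moments beyond those in (2.3).

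**Remark 2.** The proof of Theorem 3 still applies if the rule is also given all the $M_k(h_j)$ in (2.3), and hence all the sums $S_{n,l}$. It does not cover rules that see the individual design points, or fits centred at other locations.

**Remark 3.** The lower bounds concern uniformity over $\mathcal F$, so they do not conflict with the expansions of Cheng et al. (2018) for a fixed smooth model. They remain true if $f$ must be infinitely differentiable with no bound on its derivatives, because such densities are $L^1$-dense in $\mathcal F$.

**Remark 4.** The rule in Theorem 2 is defined implicitly and relies on exact fitted values. It shows that Theorems 1 and 3 are sharp in their conditions, and we do not propose it for practical use.

## 3. Extensions and Applications

### 3.1 Smoother Designs

The proof of Theorem 1 also shows how much smoothness of the design the usual series require.

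**Proposition 1.** *Let $\beta>0$, and restrict $\mathcal F$ to densities with $f-1/2\in\mathcal M_\beta$. If $B$ is fixed and (2.2) holds, then for every $\alpha$,*

$$\liminf_n n^{(2+\beta)/(5+2\beta)}R_n(\mathbf h)>0.$$

Thus, under (2.2), no rule reaches $n^{-4/9}$ unless $\beta\ge2$.

### 3.2 Confidence Bands

Consider an interval for $m(0)$, or the section at zero of a simultaneous band. Let its centre be $\Phi(V)$, and let its half-width $w$ be any function of the full data. Suppose its coverage is at least $1-\gamma/2$ throughout $\mathcal M_\alpha\times\mathcal F$. Then

$$\sup_{m,f}\mathrm P(w>r)>\gamma/2\quad\text{for every }r<R_n(\mathbf h),$$

since otherwise a union bound would contradict the definition of $R_n(\mathbf h)$. Under (2.2), such a band therefore cannot have width uniformly $o_p(n^{-2/5})$, whatever variance estimate or critical value is used.

## 4. Summary

For the kernels $(1-u^2)_+^\nu$ and designs that are only bounded above and below, a fixed number of local linear fits can attain the minimax rate up to smoothness $\max(3,2\nu)$ and no further. Going beyond smoothness two requires some gaps of order $1/n$ or smaller. In particular, no fixed number of Epanechnikov fits at nonrandom bandwidths has both the rate and the design adaptivity of the local cubic estimator.

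We have not determined the exact rate above the saturation order, and our exponent $\zeta_B$ decreases geometrically in $B$. Data-driven bandwidths, growing $B$ and other kernels are also not covered.

## Supplementary Materials

Both lower bounds use the following fact. If two models have values of $m(0)$ differing by $\delta$, and their laws of $V$ have total variation distance less than $1-2\gamma$, then $R_n(\mathbf h)\ge\delta/2$.

We also use that, in fixed dimension, the total variation distance between $N(\xi,\Sigma)$ and $N(\xi',\Sigma')$ tends to zero when $\Sigma^{-1/2}(\xi'-\xi)\to0$ and $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ tends to the identity. Throughout, $\kappa>0$ is a sufficiently small constant.

### S1. Proofs of Theorem 1 and Proposition 1

In this section, products and functions of vectors in $\mathbb R^B$ are taken coordinatewise, with $h$ running through $h_1,\dots,h_B$. For $l=0,1,2$, define

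$$k_l(x)=h^{-1/2}K(x/h)(x/h)^l,\qquad \Sigma_l=\int k_lk_l^T\,dx,\qquad \|v\|^2=v^T\Sigma_0^{-1}v.$$

Let $\Delta=\min_j(h_j-h_{j-1})$. The following lemma controls the nonlinear local linear formula even when $\Sigma_0$ is nearly singular.

**Lemma 1.** *There is $C$, depending only on $\nu$ and $B$, such that:*

*(i) $\|vw\|\le C\|v\|\|w\|$ for all $v,w\in\mathbb R^B$;*

*(ii) $\|w(h)\|\le C\max_{k\le\nu+1}\sup_{h_1/2\le r\le2}|(r\partial_r)^kw(r)|$ for smooth functions $w$;*

*(iii) $\int\|k_l\|^2dx\le C$ and $\sup_x\|k_0(x)\|^2\le C/\Delta$.*

*Proof.* Put $\phi_l(y)=K(e^y)e^{(l+1/2)y}$. The substitution $|x|=e^y$ gives

$$c^T\Sigma_lc=2\int\Big\{\sum_jc_j\phi_l(y-\log h_j)\Big\}^2dy.$$

By the beta integral, the Fourier transform of $\phi_l$ is

$$\frac{K(0)\,\nu!}{2}\prod_{k=0}^{\nu}\Big(k+\frac{l+1/2-i\omega}{2}\Big)^{-1}.$$

Its squared modulus is comparable to $(1+\omega^2)^{-\nu-1}$. Hence each $c^T\Sigma_lc$ is comparable to the squared $H^{-\nu-1}(\mathbb R)$ norm of the measure with masses $c_j$ at $\log h_j$. By duality, $\|v\|$ is comparable to the least $H^{\nu+1}(\mathbb R)$ norm of a function taking the values $v_j$ at $\log h_j$.

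Since $H^{\nu+1}(\mathbb R)$ is an algebra, (i) follows. For (ii), multiply $w(e^y)$ by $1-\prod_j\{1-\chi(y-\log h_j)\}$, where $\chi$ is smooth, is supported in $[-\log2,\log2]$, and has $\chi(0)=1$.

For (iii), $\int\|k_l\|^2=\operatorname{tr}(\Sigma_0^{-1}\Sigma_l)\le C$. Also, $\|k_0(x)\|$ is the largest value at $x$ of a function $c^Tk_0$ of unit $L^2$ norm. Such a function is even and is a polynomial of degree at most $2\nu$ on each $(h_{j-1},h_j)$. Its square is therefore at most $C/\Delta$. ∎

Take $\beta=0$ for Theorem 1. Put $a=n^{-1/(5+2\beta)}$, and let $\delta=o(a^{2+\beta})$ be any positive sequence. Then $\epsilon=\delta/a^2\to0$ and $na\delta^2\to0$. It suffices to find two models, with values of $m(0)$ differing by $\delta$, whose laws of $V$ merge in total variation. Since $\delta$ is arbitrary, the limit inferior in question cannot then be zero.

*Step 1: The two models.* Let $m_0(x)=\kappa x^2$, $m_1=m_0+\delta$ and $f_0=1/2$. Put $\widetilde K(u)=K(u)(u^2-\mu_2)$. Then $\int\widetilde K=0$, and

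$$c_K=\int_{\mathbb R}\frac{\widetilde K(u)-\widetilde K(0)}{u^2}\,du=1+\mu_2\int_{\mathbb R}\frac{K(0)-K(u)}{u^2}\,du>0.$$

Choose a smooth even $\psi$ with $\int_{\mathbb R}\psi=0$ and $\psi(y)=-1/(\kappa c_Ky^2)$ for $|y|\ge1$. Set $g(x)=\epsilon\psi(x/a)$, and let $f_1$ be proportional to $1+g$ on $[-1,1]$. Then $\sup|f_1-f_0|=O(\epsilon)$. For $\beta>0$, the Hölder norm of $f_1-f_0$ is $O(\epsilon a^{-\beta})=o(1)$. Both models therefore lie in the required class for large $n$.

The perturbation $g$ is chosen to cancel the shift $\delta$ at bandwidths above $a$. For $r>0$, define

$$
\begin{aligned}
W(r)&=\int K(x/r)\{m_1(x)-\kappa\mu_2r^2\}\{1+g(x)\}\,dx\\
&=\delta r+\kappa r^2\int\widetilde K(x/r)g(x)\,dx+\delta\int K(x/r)g(x)\,dx.
\end{aligned}
$$

We claim that for each $k$,

$$|(r\partial_r)^kW(r)|\le C\delta\min(r,a).\tag{S.1}$$

We have $|(x\partial_x)^kg(x)|\le C\epsilon\min(1,a^2/x^2)$. After substituting $x=ru$, this bounds the third term for all $r$, and the first two terms for $r\le a$. For $r>a$, use $\int g=0$ to replace $\widetilde K$ by $\widetilde K-\widetilde K(0)$. The first two terms then add up to

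$$\kappa r^2\int_{-a}^a\{\widetilde K(x/r)-\widetilde K(0)\}\Big\{g(x)+\frac{\delta}{\kappa c_Kx^2}\Big\}dx.$$

This is a polynomial in $a^2/r^2$ with coefficients $O(\delta a)$, which proves (S.1).

*Step 2: The conditional law of $V$.* Put $v=\kappa\mu_2h^2$ and

$$s_l=n^{-1}h^{-1/2}\sum_ik_l(X_i),\qquad t_l=n^{-1/2}\sum_ik_l(X_i)(Y_i-v).$$

Then

$$Z=(nh)^{1/2}(V-v)=c_0t_0-c_1t_1,\qquad (c_0,c_1)=\frac{(s_2,s_1)}{s_0s_2-s_1^2}.$$

Under either model, Lemma 1(ii) gives $\|v\|=O(1)$ and $\|\mathrm Es_l-\mu_l/2\|=O(\epsilon)$. All three parts of the lemma together give $\|s_l-\mathrm Es_l\|=O_p\{(nh_1)^{-1/2}\}$. By part (i) and a Neumann series, $\|c_0-2\|+\|c_1\|=o_p(1)$.

Given the design, $Z$ is Gaussian. By Lemma 1(iii), the entries of

$$n^{-1}\sum_i\Sigma_0^{-1/2}k_0(X_i)k_0(X_i)^T\Sigma_0^{-1/2}$$

have variance $O\{1/(n\Delta)\}$, which tends to zero by (2.2). Also $n^{-1}\sum_i\|k_l(X_i)\|^2=O_p(1)$. Hence, in both models, the conditional covariance of $\Sigma_0^{-1/2}Z$ tends in probability to twice the identity.

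Let $\bar t_l$ denote $t_l$ with $Y_i$ replaced by $m(X_i)$. Then $\mathrm E\|\bar t_l-\mathrm E\bar t_l\|^2=O(1)$, and $\mathrm E\bar t_1=0$ by symmetry. Under model 0, $\mathrm E\bar t_0=0$. Under model 1, $\mathrm E\bar t_0$ is a bounded multiple of $(n/h)^{1/2}W(h)$. By (S.1) and Lemma 1(ii), its norm is $O\{\delta(na)^{1/2}\}=o(1)$. The conditional mean of $Z$ is therefore $2\bar t_0+o_p(1)$ in both models.

*Step 3: Coupling.* Couple each $X_i$ maximally between the two models. On the event that its two versions differ, each has subdensity at most $|f_1-f_0|=O(\epsilon)$. By Lemma 1, the expected squared norm of the difference between the two centred versions of $\bar t_0$ is $O(\delta^2+\epsilon)$.

The two conditional Gaussian laws thus have total variation distance $o_p(1)$. Taking expectations completes the proof. ∎

### S2. Proof of Theorem 2

Put $a=n^{-1/(2\alpha+1)}$, $N=na$ and $x_i=X_i/a$, so that $N^{-1/2}=a^\alpha$. Let $\ell=\alpha_\nu-1$ and $\ell_0=\min(\ell,3)$. Then $\ell+\ell_0\le2\nu+2$. For a polynomial $d$, let $\|d\|$ be its largest absolute coefficient.

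**Lemma 2.** *There are an integer $G$ and a constant $C$ with the following property. Let $\varphi:[-2,2]\to[f_-,f_+]$ be measurable, and let $E$ contain at least half of the grid $\{1+1/G,1+2/G,\dots,2\}$. For every polynomial $d$ of degree at most $\ell$ with $d'(0)=0$, and all real numbers $b_\rho$,*

$$\|d\|+\max_{\rho\in E}|b_\rho|\le C\max_{\rho\in E,\ k\le\ell_0}\Big|\int_{-\rho}^\rho x^k\{d(x)-b_\rho x\}\varphi(x)\,dx\Big|.$$

*Proof.* If $\ell\le3$, take $G=1$ and use the uniform positivity of the Gram matrix of $1,\dots,x^\ell$.

Let $\ell>3$. The integral with $k=1$ controls $b_\rho-b(\rho)$, where

$$b(\rho)=\int_{-\rho}^\rho x\,d(x)\varphi(x)\,dx\Big/\int_{-\rho}^\rho x^2\varphi(x)\,dx.$$

So it suffices to bound $\|d\|$ when $b_\rho=b(\rho)$. If this is impossible, then for each $G$ there are $E_G,\varphi_G,d_G$ with $\|d_G\|=1$ and all the integrals at most $1/G$ in absolute value.

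Along a subsequence, $d_G\to d$, $\varphi_G\to\varphi$ weak-*, and $E_G\to E$ in Hausdorff distance. The compact set $E$ has measure at least $1/2$. The integrals are uniformly Lipschitz in $\rho$. Hence, for all $\rho\in E$ and all cubics $\pi$,

$$\int_{-\rho}^\rho\pi(x)\{d(x)-b(\rho)x\}\varphi(x)\,dx=0.$$

Differentiating at almost every $\rho\in E$ gives, for all cubics $\pi$,

$$\sum_{x=\pm\rho}\pi(x)\{d(x)-b(\rho)x\}\varphi(x)=b'(\rho)\int_{-\rho}^\rho x\pi(x)\varphi(x)\,dx.$$

The choice $\pi(x)=x(\rho^2-x^2)$ shows that $b'(\rho)=0$. The choice $\pi(x)=\rho+x$ then gives $d(\rho)/\rho=b(\rho)$. So the rational function $d(\rho)/\rho$ has zero derivative on a set of positive measure, and is constant. Since $d'(0)=0$, we get $d=0$, contradicting $\|d\|=1$. ∎

*The bandwidth series.* Fix a large integer $J$. For each $\rho$ in the grid of Lemma 2, define *nodes* $\rho_j=\rho+jJ^{-3/4}/N$, $j=0,\dots,J$. Use the bandwidths

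$$a(\rho_j+iJ^{-2}/N),\qquad i=0,\dots,4\nu.$$

There are $B=G(J+1)(4\nu+1)$ of them, and all gaps are at least $J^{-2}/n$.

At a node $\rho_j$, with all sums taken over $|x_i|<\rho_j$, put

$$M_k=\sum x_i^k,\quad T_k=\sum x_i^kY_i,\quad S_l(t)=\sum(t-x_i^2)^\nu x_i^l,\quad U_l(t)=\sum(t-x_i^2)^\nu x_i^lY_i,$$

$$D=S_0S_2-S_1^2,\qquad F=S_2U_0-S_1U_1,\qquad Q(z,t)=\sum(t-x_i^2)^\nu(z-x_i)^2.$$

A subscript $j$ on $D$, $F$ or $Q$ indicates the node. While the window contains exactly these points, the fit at bandwidth $a\sqrt t$ is $F(t)/D(t)$.

Suppose exactly one observation $(z,y)$ has $\rho_{j-1}<|z|<\rho_j$. We say that it *enters* there. Direct expansion gives

$$D_j-D_{j-1}=(t-z^2)^\nu Q_{j-1}(z,t),\tag{S.2}$$

$$F_jD_{j-1}-F_{j-1}D_j=(t-z^2)^\nu(S_2-zS_1)\,D\,(y-\theta_0-\theta_1z).\tag{S.3}$$

On the right of (S.3), all quantities refer to node $j-1$, and $\theta_0=F/D$ and $\theta_1=(S_0U_1-S_1U_0)/D$ are the fitted coefficients.

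*The rule.* Fix a large constant $C_0$. A sample and a polynomial $P$ of degree at most $\ell$ form an *admissible pair* if the following hold for all $\rho$ and all nodes.

- **(A1)** For one measurable $\varphi:[-2,2]\to[f_-,f_+]$, common to all nodes, $|M_k/N-\int_{-\rho}^\rho x^k\varphi|<N^{-1/4}$ for $k\le2\nu+2$. Also $|M_1|>N^{1/4}$.
- **(A2)** No $|x_i|$ lies in $[\rho_j,\rho_j+4\nu J^{-2}/N]$, and at most one lies in each $(\rho_{j-1},\rho_j)$. For each $\rho$, some three successive entering points have the same sign.
- **(A3)** $S_1$ and $S_2$ are coprime, and so are $F$ and $D$.
- **(A4)** When $z$ enters, the polynomial (S.3) divided by $(t-z^2)^\nu$ has no zero in $[\rho_{j-1}^2,\rho_j^2]$.
- **(A5)** $|T_k-\sum x_i^kP(x_i)|<C_0N^{1/2}$ for $k\le3$.

For large $n$, (A1) implies that $M_0\asymp M_2\asymp N$, and that $D$ has degree $2\nu$ with leading coefficient $M_0M_2-M_1^2\asymp N^2$. It also implies that $D(t)>0$ for $t$ within $O(1/N)$ of $\rho^2$.

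Define $\Phi(v)$ as the supremum of $P(0)$ over admissible pairs whose vector of fits is $v$, and as zero if there is none. The admissible pairs form an open, hence $\sigma$-compact, set on which the fits are continuous. Therefore $\Phi$ is Borel. Its finiteness follows from the last step of the proof.

**Lemma 3.** *For large enough $J$ and $C_0$, and all large $n$, the observed sample and the Taylor polynomial of $x\mapsto m(ax)$ at zero of degree $\lceil\alpha\rceil-1$ are admissible with probability at least $1-\gamma$, uniformly over $\mathcal M_\alpha\times\mathcal F$.*

*Proof.* We check the conditions in turn.

For (A1), take $\varphi(x)=f(ax)$. The first part holds with probability tending to one by Chebyshev's inequality. The second does so by the Berry–Esseen inequality, since $M_1$ is a sum of bounded independent terms with total variance of order $N$.

The first two requirements of (A2) fail with probabilities $O(J^{-1})$ and $O(J^{-1/2})$. For each $\rho$, the number of points with $\rho_0<|x_i|<\rho_J$ is binomial with mean at least $2f_-J^{1/4}$. Given their absolute values, their signs are independent, with probabilities bounded away from zero and one. So the probability that (A2) fails is small for large $J$.

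Condition (A3) holds almost surely once the window contains at least $2\nu+2$ points. Indeed, $(M_1,\dots,M_{2\nu+2})$ then has a density, because its Jacobian in $2\nu+2$ of the points is a multiple of a Vandermonde determinant. The coefficients of $S_1$ and $S_2$ are nonzero multiples of distinct entries of this vector, so their resultant is almost surely nonzero. Next, at a complex root $\tau$ of $D$,

$$F(\tau)=\sum(\tau-x_i^2)^\nu\{S_2(\tau)-x_iS_1(\tau)\}Y_i.$$

At most three coefficients of this linear form in the responses vanish. Thus $F(\tau)\ne0$ almost surely.

For (A4), note that on the interval in question $S_2-zS_1$ is within $O_p(1)$ of one of the two sums

$$\sum_{|x_i|<\rho}(\rho^2-x_i^2)^\nu(x_i^2\pm\rho x_i).$$

By Berry–Esseen, both exceed $N^{1/4}$ in absolute value with probability tending to one. Since $T_k-m(0)M_k=o_p(N)$, we have $\theta_0=m(0)+o_p(1)$ and $\theta_1=o_p(1)$ uniformly on the interval. The last factor in (S.3) is therefore $e+o_p(1)$, where $e$ is the standard normal error of the entering point. So (A4) holds with probability tending to one.

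Finally, the Taylor remainders in (A5) sum to $O_p(Na^\alpha)=O_p(N^{1/2})$, and the errors contribute $O_p(N^{1/2})$. ∎

The next lemma shows that the fits determine the sums (2.3) at some node, up to a reflection and the subtraction of a line.

**Lemma 4.** *Let $n$ be large, and let two admissible pairs have the same fits. Mark the second by tildes. For each $\rho$, there are a node, a sign $s$ and a real $b$ such that, at that node,*

$$s^k\widetilde M_k=M_k\quad(k\le2\nu+2),\qquad s^k\widetilde T_k=T_k-bM_{k+1}\quad(k\le2\nu+1).$$

*Proof.* At each node, $F\widetilde D-\widetilde FD$ has degree at most $4\nu$. By (A2) it has $4\nu+1$ zeros, so it vanishes identically. By (A3),

$$(\widetilde F_j,\widetilde D_j)=\lambda_j(F_j,D_j),$$

and $\lambda_j\asymp1$ by (A1).

*Absolute values of the entering points.* The left sides of (S.3) for the two samples are proportional. That polynomial is zero if no point enters. If $z$ enters, then by (A4) its only zero in $[\rho_{j-1}^2,\rho_j^2]$ is $z^2$. Hence points enter the two samples in the same intervals and with the same absolute values. Evaluating (S.2) at $t=z^2$ shows that all $\lambda_j$ have a common value $\lambda$. Dividing (S.2) by $(t-z^2)^\nu$ then gives

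$$\widetilde Q_{j-1}(\tilde z,t)=\lambda Q_{j-1}(z,t).\tag{S.4}$$

*Signs.* Let $z,z'$ be successive entering points. The coefficients of $t^\nu$ in their two polynomials $Q$ differ by

$$(z^2-z'^2)M_0-2(z-z')M_1,$$

where the moments are taken at a node between them. This is $O(1)$ if $z$ and $z'$ have the same sign. Otherwise, by (A1), it exceeds $N^{1/4}$ in absolute value. By (S.4), the two samples have their sign changes in the same places. After reflecting the second sample if necessary, which determines $s$, their entering points coincide.

*The value of $\lambda$.* Take three successive entering points $z_1,z_2,z_3$ of the same sign, and work at the node just before $z_1$. Then (S.4) reads

$$\widetilde Q(z_l,t)-\lambda Q(z_l,t)=(\lambda-1)\sum_{i<l}(t-z_i^2)^\nu(z_l-z_i)^2,\qquad l=1,2,3.\tag{S.5}$$

The coefficient of $t^\nu$ in $Q(z,t)$ is $M_2-2zM_1+z^2M_0$. The coefficients of $t^\nu$ in the three sums on the right are the values at $z_1,z_2,z_3$ of the quadratic

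$$(z-z_1)^2+\frac{z_3-z_2}{z_3-z_1}(z-z_1)(z-z_2).$$

This quadratic has bounded coefficients, because $z_2$ lies between $z_1$ and $z_3$. Hence $\widetilde M_k=\lambda M_k+O(|\lambda-1|)$ for $k\le2$. Comparing leading coefficients in $\widetilde D=\lambda D$ gives

$$\lambda(M_0M_2-M_1^2)=\lambda^2(M_0M_2-M_1^2)+O(N|\lambda-1|).$$

Since $M_0M_2-M_1^2\asymp N^2$, this forces $\lambda=1$ for large $n$.

*The moments.* Now (S.5) gives $\widetilde S_l=S_l$ for $l=0,1,2$, and so all the design moments agree. The equality $\widetilde F=F$ becomes

$$S_2(U_0-\widetilde U_0)=S_1(U_1-\widetilde U_1).$$

Since $S_2$ has degree $\nu$ and is coprime to $S_1$, there is a real $b$ with $U_1-\widetilde U_1=bS_2$ and $U_0-\widetilde U_0=bS_1$. Comparing coefficients finishes the proof. ∎

*Completion of the proof.* Take two admissible pairs with the same fits. The sign $s$ in Lemma 4 is constant on a set $E$ containing at least half of the grid. Reflecting the second sample and its polynomial if necessary, we may assume that $s=1$ on $E$. This does not change $\widetilde P(0)$.

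Let $d$ be $P-\widetilde P$ with its linear term removed. Since $\ell+\ell_0\le2\nu+2$, Lemma 4 and (A5) give numbers $b_\rho$ such that, at the node supplied for each $\rho\in E$,

$$\Big|\sum x_i^k\{d(x_i)-b_\rho x_i\}\Big|\le2C_0N^{1/2},\qquad k\le\ell_0.$$

By (A1) and Lemma 2,

$$\|d\|+\max_E|b_\rho|\le CN^{-1/2}+CN^{-1/4}\big(\|d\|+\max_E|b_\rho|\big).$$

For large $n$, it follows that $|P(0)-\widetilde P(0)|\le2Ca^\alpha$. On the event in Lemma 3, therefore, $|\Phi(V)-m(0)|\le2Ca^\alpha$. ∎

### S3. Proof of Theorem 3

We use Prohorov's theorem (see Bally and Caramellino, 2016, Section 2). It concerns sums of independent, identically distributed vectors with finite nonsingular covariance. If some convolution power of their law has an absolutely continuous component, the standardized sums converge to the Gaussian law in total variation.

**Lemma 5.** *Fix $q$, and put $\phi(w)=(w,\dots,w^q)$. Let $W_1,\dots,W_N$ be independent with density $\pi_N$ on $[0,1]$, where $\epsilon=\sup|\pi_N-1|\to0$ as $N\to\infty$. Then $N^{-1/2}\sum_i\{\phi(W_i)-\mathrm E\phi(W_i)\}$ converges in total variation to a nondegenerate Gaussian law that does not depend on the sequence $\pi_N$.*

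*Proof.* For the uniform density, Prohorov's theorem applies, since the Vandermonde Jacobian shows that a sum of $q$ terms has a density.

In general, each $W_i$ is uniform with probability $1-\epsilon$, and is otherwise drawn from another density. Condition on these labels and on the nonuniform draws. The uniform draws number $N\{1+o_p(1)\}$, and we centre them at their own mean. What remains of the full sum is a function of the conditioning variables, with mean zero and variance $O(\epsilon N)$. After division by $N^{1/2}$ it is a translation of size $o_p(1)$, which does not affect the limit. ∎

We also need an elementary moment construction. For $0<\Delta\le r$ and reals $c_0,\dots,c_q$, there is a function $v$ on $(r-\Delta,r)$ with

$$\int x^kv(x)\,dx=c_k\quad(k\le q),\qquad \sup|v|\le C_q\Delta^{-1}(r/\Delta)^q\max_k|c_k|r^{-k}.\tag{S.6}$$

To see this, expand $v$ in the Legendre polynomials of the interval. Written in powers of $x/r$, they have coefficients $O\{(r/\Delta)^q\}$.

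Now fix an arbitrary sequence of series of length $B$. Put $a=n^{-1/(2\alpha+1)}$ and $p=2\nu+1$. We shall choose a large constant $A$, and then a small constant $\zeta>0$, both independent of the series.

*Step 1: A gap in the scales.* The bandwidths cut $[-1,1]$ into at most $B+1$ *shells* $h_{j-1}\le|x|<h_j$, where $h_{B+1}=1$. Let $\Delta_j=h_j-h_{j-1}$.

Consider the $B+2$ numbers $\Lambda=n^{\zeta A^{-i}}$, $i=1,\dots,B+2$. Their intervals $(\log\Lambda,A\log\Lambda]$ are disjoint, so one of them contains none of the numbers $|\log(\Delta_j/a)|$. Fix that $\Lambda$, and note that $\Lambda^A\le n^\zeta$. Every shell is now of one of three kinds:

$$\text{thin: }\Delta_j<a\Lambda^{-A};\qquad\text{medium: }a/\Lambda\le\Delta_j\le a\Lambda;\qquad\text{wide: }\Delta_j>a\Lambda^A.$$

A wide shell exists because the widths sum to one. Let the first wide shell have index $I+1$. Put $r_j=h_j$ for $j\le I$, and put $H=a\Lambda^A/2$ and $r_{I+1}=2H$. For large $n$,

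$$r_I\le Ba\Lambda<H,\qquad 2H<h_{I+1}.$$

From now on, shell $j$ means $r_{j-1}\le|x|<r_j$ with $j\le I+1$, and "thin" and "medium" refer only to $j\le I$. We write $x\preceq y$ if $|x|\le\Lambda^Cy$ for large $n$, where $C$ depends only on $\nu$. In particular, $C$ does not depend on $A$.

*Step 2: The two models.* Set

$$\delta=\Lambda a^\alpha,\qquad \eta=a^3\Lambda^{-10},\qquad d_0(x)=\delta(1-x^3/\eta).$$

Let $f_1=(1+u)/2$, where $u$ is odd and vanishes outside the medium shells. Using (S.6) with $q=5$ on one shell after another, arrange that for every medium $j$,

$$\int_0^{r_j}xu=0,\qquad\int_0^{r_j}x^3u=\eta r_j,\qquad\int_0^{r_j}x^5u=\tfrac{14}{15}\eta r_j^3.$$

On shell $j$ this gives $|u|\le C\eta r_j^3\Delta_j^{-6}=O(\Lambda^{-1})$.

Define the slopes

$$b_j=-\frac{3\delta r_j^2}{5\eta}\ \ (j\text{ medium}),\qquad b_j=b_{j-1}\ \ (j\text{ thin}),\qquad b_0=b_{I+1}=0.$$

For medium $j$ and $r=r_j$, the moments of orders $0,\dots,5$ of $f_1$ on $[-r,r]$ are

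$$r,\quad0,\quad r^3/3,\quad\eta r,\quad r^5/5,\quad14\eta r^3/15.$$

Substituting them gives

$$\int_{-r_j}^{r_j}x^k\{d_0(x)-b_jx\}f_1(x)\,dx=0,\qquad k=0,1,2.\tag{S.7}$$

Let $f_0=f_1+g$, where $g$ vanishes outside the positive halves of the medium shells. On each such half, require the moments of $g$ of orders $0,\dots,p+1$ to vanish. Choose its moments of orders $p+2,\dots,p+2\nu$ successively so that, for every medium $j$,

$$\kappa\int_{-r_j}^{r_j}x^{k+2\nu}g=\int_{-r_j}^{r_j}x^k(d_0-b_jx)f_1,\qquad k=3,\dots,p.\tag{S.8}$$

The right side is $\preceq a^{k+1+\alpha}$, so (S.6) gives $g\preceq a^{\alpha-2\nu}$. Since $\alpha>2\nu$, this tends to zero if $\zeta$ is small. Thus $f_0,f_1\in\mathcal F$ for large $n$.

Let $m_0(x)=\kappa x^{2\nu}$ and $m_1=m_0+d$, where

$$d(x)=d_0(x)\chi(x/H)+\sum_{k=0}^pc_k\psi_k(x/H).$$

Here $\chi$ is smooth, equals one on $[-1,1]$, and is supported in $[-2,2]$. The $\psi_k$ are smooth and supported in $(1,2)$, and $\int y^l\psi_k(y)\,dy=1(k=l)$ for $k,l\le p$. Define

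$$\Gamma_k(j)=\int_{-r_j}^{r_j}x^k\{(m_1-b_jx)f_1-m_0f_0\}\,dx,\qquad k\le p.$$

Choose the $c_k$ so that $\Gamma_k(I+1)=0$ for all $k\le p$. By (S.8), $c_k=O(\delta H^3/\eta)$. Hence $d(x)=(\delta H^3/\eta)\,\omega(x/H)$, where each derivative of $\omega$ is bounded uniformly in $n$. The Hölder norm of $d$ of order $\alpha$ is therefore

$$O(\delta\eta^{-1}H^{3-\alpha})=O(\Lambda^{11-A(\alpha-3)}).$$

Since $\alpha>3$, this tends to zero if $A$ is large. Thus $m_0,m_1\in\mathcal M_\alpha$ for large $n$, and $m_1(0)-m_0(0)=\delta$.

By (S.7) and (S.8), $\Gamma_k(j)=0$ for medium $j$. Across a thin shell, $b_j$ does not change, $g=0$, and $d-b_jx\preceq a^\alpha$. Consequently,

$$\Gamma_k(j)\preceq\Lambda^{-A}a^{1+\alpha}r_j^k\qquad\text{for all }j\le I+1.\tag{S.9}$$

*Step 3: Coupling the designs.* The densities $f_0$ and $f_1$ differ only on the positive halves of the medium shells, and they give each such interval the same mass. Use the same counts in these intervals, and the same points everywhere else.

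Each of these counts tends to infinity in probability. Rescaled to $[0,1]$, the two conditional densities on each interval converge uniformly to one and have the same first $p+1$ moments. By Lemma 5, the points can be coupled so that their first $p+1$ power sums agree with probability tending to one. On that event, all the $M_k(r_j)$ in (2.3) agree between the two models.

*Step 4: Coupling the responses.* Consider the vectors

$$\big(T_k(r_j)\big)_{k\le p}\ \text{ in model 0},\qquad\big(T_k(r_j)-b_jM_{k+1}(r_j)\big)_{k\le p}\ \text{ in model 1}.\tag{S.10}$$

Given the designs, their increments from $j-1$ to $j$ are independent Gaussian vectors. The covariance of an increment is the Gram matrix of $1,x,\dots,x^p$ over the design points in shell $j$. We show that corresponding increments have conditional total variation distance $o_p(1)$.

In a thin shell, the design points coincide and $b_j=b_{j-1}$. The two increments differ only through a shift of each response by $d(X_i)-b_jX_i$. The expected sum of squares of these shifts is

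$$\preceq na^{1+2\alpha}\Lambda^{-A}=\Lambda^{-A},$$

which tends to zero for large $A$.

In a medium shell, or in shell $I+1$, divide coordinate $k$ of the increment by $r_j^k(na)^{1/2}$. We then have the following estimates.

- Each expected covariance matrix has smallest eigenvalue at least $\Lambda^{-C}$. This follows because a polynomial in $x/r$ of degree $p$ with unit coefficient norm has squared integral at least $c\Delta(\Delta/r)^{2p}$ over $(r-\Delta,r)$. For shell $I+1$, apply it to $(H,2H)$.
- The two expected covariance matrices differ by $O(n^\zeta\sup|g|)$. Each conditional covariance matrix differs from its expectation by $O_p\{n^\zeta(na)^{-1/2}\}$.
- By (S.9), the expectations of the two conditional means differ in coordinate $k$ by

  $$\frac{n\{\Gamma_k(j)-\Gamma_k(j-1)\}}{r_j^k(na)^{1/2}}\preceq\Lambda^{-A}.$$
- Each conditional mean is a sum of independent terms, which vanish unless $|X_i|\le2H$. On that set, $m_0$, $m_1$ and all the $b_jx$ are $O(H^2)$. So each coordinate has standard deviation $O\{H^2(H/a)^{1/2}\}=O(n^{3\zeta}a^2)$.

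First choose $A$ larger than $11/(\alpha-3)$ and larger than twice every exponent $C$ above. Then choose $\zeta$ small enough that the fixed powers of $n^\zeta$ involved are dominated by the decay of $a^{\alpha-2\nu}$, $a^2$ and $(na)^{-1/2}$. With these choices, the differences of the conditional means and covariances are $o_p(1)$ after standardization by either covariance.

The vectors (S.10) can therefore be coupled to agree for all $j$ with probability tending to one. Outside $[-2H,2H]$ the two models coincide, and we use the same observations there.

*Step 5: Conclusion.* On the event that the couplings succeed, the fits at $h_1,\dots,h_I$ agree, by the invariance in Remark 1. The fits at larger bandwidths agree because $b_{I+1}=0$. The total variation distance between the two laws of $V$ thus tends to zero. The design sums $M_k(h_j)$ also agree on this event, as claimed in Remark 2. For large $n$,

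$$R_n(\mathbf h)\ge\delta/2\ge\tfrac12\,n^{\zeta A^{-B-2}}\,n^{-\alpha/(2\alpha+1)}.$$

The sequence of series was arbitrary, so the theorem holds with $\zeta_B=\zeta A^{-B-2}/2$. ∎
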